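# Can We Tell When a System Is Discoverable?

Claude

*Autonomous unpublished manuscript*

# Every Suslin Set Is a Discoverability Diagram

**Abstract.** Learning an equation from data presupposes that the data single it out. Shumaylov et al. call a vector field *analytically discoverable* when some trajectory distinguishes it from every other analytic field, and they relate this property to chaos. We ask which sets of parameters can be the discoverable ones in a family of polynomial differential equations. We prove that these are *exactly the Suslin sets*, the projections of Borel sets. Every such set is realized by systems whose solutions all converge to equilibria. Consequently, in a fixed dimension and degree, discoverability is not a Borel property of the coefficients. For integer coefficients it is $\Sigma^1_1$-complete, and so strictly harder than the halting problem. It remains undecidable under the promise that either every non-constant trajectory determines the system or none does.

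## 1 Introduction

Methods that infer differential equations from trajectories are now standard scientific tools [3]. A perfect fit, however, is evidence for a model only when no competing model fits equally well. It is therefore important to know which systems can be recovered from their trajectories at all.

Shumaylov, Zaika, Scholl, Kutyniok, Horesh and Schönlieb [19] study this question when every real analytic vector field is admitted as a competitor. They show that a chaotic attractor of large dimension makes a system discoverable, and that an analytic first integral prevents discovery. They also compute numerical phase diagrams in which recovery begins at the onset of chaos.

Many systems have neither a chaotic attractor nor a first integral. The general criterion of [19] covers them, but it quantifies over all analytic functions and must be applied to each trajectory separately. One would like a test that can be read off from the equations. This suggests the following question.

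> *In a family of polynomial systems, what can the set of discoverable parameters look like?*

If discoverability were governed by algebraic degeneracies, these sets would be complements of countable unions of varieties. If it were governed by a numerical indicator computed through limits, they would at least be Borel.

We determine these sets completely, and neither expectation holds. They are precisely the Suslin sets (Theorem 4.1). The lower bound is an explicit construction of non-chaotic systems that are solvable by quadratures. The upper bound comes from a criterion for a trajectory to be a set of uniqueness, which refers only to functions on compact balls (Proposition 3.2).

### 1.1 Historical Context

Sets of uniqueness entered analysis through Cantor's work on trigonometric series. The search for a structural description of them lasted a century. Kaufman and Solovay explained its difficulty by proving that the closed sets of uniqueness do not form a Borel class; see [12]. Foreman, Rudolph and Weiss [6] later found an obstruction of the same kind to the classification of ergodic transformations.

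Those theorems concern infinite-dimensional spaces of objects. For equations with finitely many coefficients, the model result is due to Davis, Putnam, Robinson and Matiyasevich [13]. It says that the parameter sets on which a Diophantine equation is solvable are exactly the computably enumerable sets. Our theorem has the same form, with polynomial differential equations and discoverability in place of Diophantine equations and solvability.

## 2 Minimal Mathematical Background

We consider systems $\dot x=F(x)$ on $\mathbb R^d$. A *trajectory* is the image of a solution on an open time interval. An analytic function that vanishes on a trajectory vanishes along the whole maximal solution, so the length of the interval will not matter.

A *polynomial family* is a polynomial map $(\lambda,x)\mapsto F_\lambda(x)$ from $\mathbb R^\ell\times\mathbb R^d$ to $\mathbb R^d$, where $\ell\ge1$. It is an *integer family* if its coefficients are integers.

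**Definition (Suslin set).** Let $(U_i,\sigma_i)_{i\ge1}$ be a sequence of pairs, where $U_i\subset\mathbb R^\ell$ is a possibly empty open box with rational corners and $\sigma_i$ is a finite word of positive integers. A *witness* for $\lambda\in\mathbb R^\ell$ is an infinite sequence $\beta$ of positive integers such that
$$\lambda\in U_i\ \Longrightarrow\ \sigma_i\text{ is not a prefix of }\beta\qquad\text{for every }i.$$
The set of points that have a witness is called *Suslin*. It is *effectively Suslin* if the sequence $(U_i,\sigma_i)$ can be chosen computable.

These are the classes $\boldsymbol\Sigma^1_1$ and $\Sigma^1_1$ of descriptive set theory. We avoid their other name, "analytic sets". We use the following standard facts [11, 14].

- The Suslin sets are the projections of Borel sets. A set is Borel if and only if both it and its complement are Suslin.
- A condition is *arithmetical* if it is built from computably open conditions using negation and quantifiers over the integers. Existential quantification over real numbers or sequences then produces an effectively Suslin set.
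- There is an effectively Suslin subset of $\mathbb R^{\ell+1}$ whose slices are all the Suslin subsets of $\mathbb R^\ell$.

## 3 Discoverability

**Definition (Discoverability diagram).** A point $x$ is *revealing* for $F$ if the solution through $x$ solves no other analytic system on $\mathbb R^d$. Following [19], we call $F$ *discoverable* if it has a revealing point. The *discoverability diagram* of a family is the set
$$\{\lambda\in\mathbb R^\ell: F_\lambda\text{ is discoverable}\}.$$

A *set of uniqueness* is a set on which no non-zero analytic function on $\mathbb R^d$ vanishes identically. The following reduction is from [18, 19].

**Lemma 3.1.** *A point is revealing if and only if its trajectory is a set of uniqueness.*

*Proof.* The competing fields are the fields $F+G$ where $G$ is analytic and vanishes on the trajectory. ∎

A product of non-zero analytic functions is non-zero. Hence finitely many trajectories determine $F$ only if one of them does.

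Lemma 3.1 turns discoverability into a statement of the form "there is a point such that for every analytic function…". Such statements can define sets well beyond the Suslin class. Our first result removes the second quantifier.

**Proposition 3.2.** *Fix a dimension and a bound on the degree. The set of pairs $(F,x)$ such that $x$ is revealing for the polynomial field $F$ is Borel and effectively Suslin.*

The proof is in Appendix C.

## 4 Main Results

By Proposition 3.2, every diagram is the projection of a Borel set. There is no other restriction.

**Theorem 4.1.** *A set $S\subset\mathbb R^\ell$ is the discoverability diagram of a polynomial family if and only if it is Suslin. It is the diagram of an integer family if and only if it is effectively Suslin.*

*In both cases the family can be chosen so that, for every $\lambda$:*

1. *$F_\lambda$ is homogeneous, and every solution converges to an equilibrium in forward time;*
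2. *every non-constant trajectory determines $F_\lambda$ among polynomial fields of all degrees;*
3. *the revealing points of $F_\lambda$ have Lebesgue measure zero.*

The proof is in Appendix D. For integer families it gives $d=4\ell+59$.

**Corollary 4.2.** *There is a degree $\delta$ such that the discoverable homogeneous fields of degree $\delta$ on $\mathbb R^{63}$ do not form a Borel subset of coefficient space. Those with integer coefficients form a $\Sigma^1_1$-complete set.*

*Proof.* Apply Theorem 4.1 to an effectively Suslin set $S\subset\mathbb R$ such that $S\cap[-2,-1]$ is not Borel and $S\cap\mathbb N$ is $\Sigma^1_1$-complete. The map $\lambda\mapsto F_\lambda$ is continuous, and it is computable on $\mathbb N$. Membership in $\Sigma^1_1$ follows from Proposition 3.2. ∎

In particular, no algorithm decides discoverability, even with an oracle for all of first-order arithmetic. Knowing that a system is discoverable also need not tell us which experiment to run.

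**Corollary 4.3.** *There is a discoverable polynomial field with integer coefficients that has no computable, or even hyperarithmetical, revealing point.*

The mechanism behind these results is visible in a classical example.

**Example 4.4 (Osgood [16]).** Suppose a convergent series $g=\sum_n g_n$, with $g_n$ homogeneous of degree $n$, vanishes at the points $(\rho,\rho t,\rho te^t)$. Then $\sum_n\rho^ng_n(1,t,te^t)=0$. Since $t$ and $te^t$ are algebraically independent, every $g_n$ is zero. Scaling towards the origin thus turns algebraic independence into analytic uniqueness.

We apply this idea to single curves
$$x(t)=e^{\Phi(y(t))}\,\bigl(1,y(t)\bigr).$$
Here $y(t)$ has algebraically independent coordinates and searches through all integer vectors. A constant of integration proposes a witness through its continued fraction. The function $\Phi$ becomes very negative whenever the search confirms a further piece of that witness.

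If there is no witness, then $\Phi\to+\infty$. The curve is then properly embedded, and so lies in an analytic hypersurface. If there is a witness, a suitable curve returns so close to the origin that a version of Osgood's argument applies.

## 5 On Typical Trajectories

For a finite dictionary of analytic terms there is a zero–one law: if one experiment identifies the coefficients, then almost every experiment does [1, 2]. Theorem 4.1(3) shows that this fails for the full analytic class.

One might therefore strengthen the definition and require almost every point to be revealing. This property is Borel, by Proposition 3.2 and the measurability of the measure of a slice. It still cannot be decided.

**Theorem 5.1.** *There is a computable sequence $F_n$ of polynomial fields with integer coefficients, of fixed dimension and degree, with the following properties. If the $n$-th Turing machine halts, then every non-constant trajectory of $F_n$ is a set of uniqueness. Otherwise no trajectory of $F_n$ is a set of uniqueness.*

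The proof is in Appendix E.

## 6 Discussion

**Chaos and conservation laws.** None of the systems in Theorem 4.1 is chaotic. None has a non-constant analytic first integral either. Indeed, the homogeneous Taylor components of such an integral would be polynomial first integrals, contrary to (2). Property (2) also says that every linearly independent polynomial dictionary has a non-singular Gram matrix on every non-constant compact arc of a trajectory. These diagnostics give the same answer for all parameters, while discoverability varies along an arbitrary Suslin set.

**Limitations.** Our diagrams concern exact uniqueness, whereas the numerical diagrams of [19] measure prediction error with a fixed dictionary. Our systems have large degree and dimension, and we do not know what happens in dimension three.

The construction uses the non-compactness of the domain of the competitors, although that domain may be bounded. The map $u=x/\sqrt{1+|x|^2}$ carries the orbits of a homogeneous field $F$ to those of the polynomial field $F(u)-\langle F(u),u\rangle u$. The same diagrams therefore occur for competitors analytic on the open unit ball. We leave open the case of competitors analytic near a compact invariant state space.

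**Broader Implications.** Sufficient conditions for discoverability, such as those of [19], can be extended indefinitely. By Corollary 4.2, no countable list of conditions that are Borel in the coefficients will ever be both necessary and sufficient. A complete test of that kind requires a restriction on the true system or on its competitors.

# Appendices

## A Related Works

**Identifiability.** For rational models with finitely many unknown parameters, structural identifiability can be decided by algorithms from differential algebra [10]. Uniqueness in infinite-dimensional classes was studied in [18] and connected with dynamics in [19], which is the work closest to ours. Later results include the zero–one law [1, 2] and a study of how the dynamical regime affects the conditioning of recovery [8]. These concern finite dictionaries. We know of no earlier undecidability or non-Borel theorem for analytic discoverability, and no description of its possible diagrams.

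**Undecidability in differential equations.** Richardson [17] transferred Diophantine undecidability to real functions. He used sines to detect integers and oscillating curves to search for them; see also [13, Chapter 9]. We borrow both devices. Undecidable properties of polynomial differential equations were found in [5, 9], among other works. It is also known that polynomials, the sine function and real quantifiers can define non-Borel sets; see [11, §37].

The usual simulations do not apply to discoverability, for two reasons. They prescribe an initial condition, whereas we must control all of them. They also introduce auxiliary variables satisfying relations such as $\sin^2+\cos^2=1$, and any such relation prevents discovery. The system in Section D.1 is designed to avoid both problems.

## B Mathematical Background

### B.1 Analytic Geometry

We allow analytic functions to take complex values, which does not change the sets of uniqueness. Let $\mathcal O$ be their sheaf on $\mathbb R^d$. For an integer $R\ge1$, let $A_R$ be the ring of germs of holomorphic functions along the closed real ball $B_R\subset\mathbb R^d\subset\mathbb C^d$. Restriction identifies $A_n$ with a subring of $A_R$ when $n\ge R$.

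We use the following standard consequences of Cartan's Theorems A and B [4] and Frisch's theorem [7].

**(A1)** The ring $A_R$ is a Noetherian domain. A function $g\in A_R$ lies in an ideal $J$ if and only if its germ lies in $J\mathcal O_x$ for every $x\in B_R$.

**(A2)** The inclusion $A_n\subset A_R$ is flat, and so satisfies going-down. In particular, contracting a prime to $A_n$ does not increase its height. Also, if $\mathfrak p\subset A_n$ is prime and $\mathfrak q\subset A_R$ is a prime minimal over $\mathfrak pA_R$, then $\mathfrak q\cap A_n=\mathfrak p$.

**(A3)** The radical of a coherent ideal sheaf is coherent. A coherent ideal sheaf on $\mathbb R^d$ is generated by its global sections. In particular, a closed analytic submanifold of positive codimension is not a set of uniqueness.

### B.2 Diophantine Sets

**Theorem B.1 ([13, 20]).** *For every computably enumerable set $E\subset\mathbb Z^n$ there is an integer polynomial $P_0$ such that $\nu\in E$ if and only if $P_0(\nu,w)=0$ for some $w\in\mathbb Z^{11}$.*

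The bound of eleven unknowns is Sun's, and it affects only our value of $d$. The statement for subsets of $\mathbb Z^n$ follows from the one for subsets of $\mathbb N$ by a polynomial injection $\mathbb Z^n\to\mathbb N$.

### B.3 Differential Rings

A $\mathbb C$-algebra $\mathcal R$ with a derivation $v\mapsto v'$ is *simple* if the only ideals stable under the derivation are $0$ and $\mathcal R$. The ring $\mathbb C[t]$ with $t'=1$ is simple. So is any localization of a simple domain.

Call $f_1,\dots,f_n\in\mathcal R$ *independent* if an equation $v'=(\kappa\cdot f)v$, with $0\ne v\in\mathcal R$ and $\kappa\in\mathbb Z^n$, forces $\kappa=0$. The next lemma is a variant of classical criteria of Kolchin and Shamsuddin; see [15] for the latter.

**Lemma B.2.** *Let $\mathcal R$ be a simple domain and let $f_1,\dots,f_n$ be independent.*

*(a) The ring $\mathcal R[u_1^{\pm1},\dots,u_n^{\pm1}]$ with $u_j'=f_ju_j$ is simple.*

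*(b) Let $g_j\in\mathcal R$, and suppose that none of the equations $v'=f_jv+g_j$ has a solution in $\mathcal R$. Then $\mathcal R[u_1,\dots,u_n]$ with $u_j'=f_ju_j+g_j$ is simple.*

*Proof.* Let $I$ be a non-zero stable ideal.

(a) Choose a non-zero element of $I$ with the fewest monomials. We may assume that one of them is $1$. Consider the elements of $I$ that use only these monomials. Their constant terms form a non-zero stable ideal of $\mathcal R$, so one such element $W$ has constant term $1$. Then $W'$ has fewer monomials, so $W'=0$. The coefficient $v$ of $u^\kappa$ in $W$ therefore satisfies $v'=-(\kappa\cdot f)v$. Independence gives $W=1$.

(b) Fix a monomial order refining total degree, and let $u^\kappa$ be the least leading monomial of a non-zero element of $I$. If $W=vu^\kappa+\cdots$ lies in $I$, then so does
$$W'-(\kappa\cdot f)W=v'u^\kappa+\cdots.$$
The possible coefficients $v$ thus form a non-zero stable ideal, and we can take $v=1$. Minimality gives $W'=(\kappa\cdot f)W$.

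By independence, $W$ contains no other monomial of degree $|\kappa|$. If $\kappa_j>0$, the coefficient $c$ of $u^\kappa/u_j$ then satisfies $c'-f_jc+\kappa_jg_j=0$. So $-c/\kappa_j$ solves one of the excluded equations. Hence $\kappa=0$ and $W=1$. ∎

## C Discoverability

A *point functional* is a map $g\mapsto\sum_{|\mu|\le n}c_\mu\partial^\mu g(p)$, with $p\in\mathbb R^d$ and $c_\mu\in\mathbb C$. A *test* $T$ consists of a radius $R$ and a sequence $(\eta_i)$ of point functionals based in $B_R$. Its kernel is
$$N(T)=\{g\in A_R:\eta_i(g)=0\text{ for all }i\}.$$

Every ideal $J\subset A_R$ is the kernel of a test. Indeed, by (A1) and Krull's intersection theorem, $J$ is the common kernel of the point functionals that annihilate it. A countable dense subset of those of each order has the same kernel.

Write $T\vdash T'$ if each functional of $T'$ vanishes on $N(T)\cap A_n$ for some $n$ at least as large as both radii. Here $n$ may depend on the functional. If $T\vdash T'$, then every globally analytic function in $N(T)$ lies in $N(T')$.

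Given $F$ and $x$, let $T_0$ be the test with a radius $R_0>|x|$ and the functionals $g\mapsto (L_F^ig)(x)$, $i\ge0$. Its kernel $\mathfrak t$ consists of the functions vanishing along the germ of the solution through $x$. This is a prime ideal. Let $T_*$ be the test of radius $1$ consisting of all partial derivatives at the origin, so that $N(T_*)=0$.

**Proposition C.1.** *The trajectory of $x$ is a set of uniqueness if and only if there is a finite chain $T_0\vdash T_1\vdash\dots\vdash T_*$.*

*Proof.* A chain forces every global function vanishing on the trajectory to be zero. Conversely, suppose there is no chain.

Call an ideal *reachable* if it is the kernel of the last term of a chain starting at $T_0$. The zero ideal is not reachable. If $J\subset A_R$ is reachable, then so is every larger ideal of $A_R$, and so is $J\cap A_n$ for $n\ge R$.

Consider the reachable primes contained in $\mathfrak t$, in all the rings $A_R$ with $R\ge R_0$. Choose one, $\mathfrak p\subset A_R$, of least height $h$. Then $h>0$. By (A2) and minimality, each $\mathfrak p_n=\mathfrak p\cap A_n$ with $n\ge R$ also has height $h$.

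Fix $r\ge R$ and put
$$J_r=\bigcap_{n\ge r}\sqrt{\mathfrak p_nA_r}.$$
This ideal is reachable. To see this, merge tests for the countably many radicals, and note that the functionals of the $n$-th test vanish on $\mathfrak p\cap A_n$.

We claim that the decreasing intersection defining $J_r$ stabilizes. The ideal $J_r$ is the intersection of the primes $\mathfrak q$ that are minimal over some $\mathfrak p_nA_r$. It is also the irredundant intersection of its finitely many minimal primes $\mathfrak m_1,\dots,\mathfrak m_s$. Each $\mathfrak q$ contains some $\mathfrak m_i$. By irredundancy, each $\mathfrak m_i$ lies in some $\mathfrak q$.

Suppose $\mathfrak m_i\subset\mathfrak q$, with $\mathfrak q$ minimal over $\mathfrak p_nA_r$. By (A2),
$$\mathfrak m_i\cap A_n\subset\mathfrak q\cap A_n=\mathfrak p_n.$$
The left side is a reachable prime contained in $\mathfrak t$, so its height is at least $h$. It therefore equals $\mathfrak p_n$. Consequently $\mathfrak p_n\subset\bigcap_i\mathfrak m_i=J_r$ for all large $n$, which proves the claim.

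On the interior of each ball, the coherent sheaves $\sqrt{\mathfrak p_n\mathcal O}$ thus agree for all large $n$. They glue to a coherent ideal sheaf on $\mathbb R^d$. Its stalk at $x$ is non-zero because $h>0$, and it vanishes along the solution because $\mathfrak p_n\subset\mathfrak t$. By (A3) it has a non-zero global section, and this section vanishes on the trajectory. ∎

*Proof of Proposition 3.2.* We first show that $\vdash$ is arithmetical. Let $\mathcal P_{n,j}$ be the set of polynomials over $\mathbb Q[i]$ bounded by $1$ on the complex $1/j$-neighbourhood of $B_n$. A functional $\eta$ based in $B_n$ vanishes on $N(T)\cap A_n$ if and only if
$$\forall j,s\ \ \exists M\ \ \forall g\in\mathcal P_{n,j}:\qquad \max_{i\le M}|\eta_i(g)|<1/M\ \Longrightarrow\ |\eta(g)|\le 1/s.$$
If this formula fails, Montel's theorem gives a limit $g\in N(T)\cap A_n$ with $\eta(g)\neq0$. Conversely, suppose it holds, and let $g\in N(T)\cap A_n$. After scaling, $g$ is holomorphic and bounded by $1/2$ near the closure of one of these convex neighbourhoods. By the Oka–Weil theorem it is a uniform limit there of elements of $\mathcal P_{n,j}$. Hence $\eta(g)=0$.

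The test $T_0$ depends computably on $(F,x,R_0)$. Proposition C.1 therefore shows that the revealing pairs form an effectively Suslin set.

The analytic functions form a Borel subset of $C^\infty(\mathbb R^d)$. A pair is non-revealing when some non-zero member of this subset satisfies $(L_F^ig)(x)=0$ for all $i$. So the complement is also Suslin, and the set is Borel. ∎

## D Main Results

The "only if" statements of Theorem 4.1 follow from Proposition 3.2 by projection. We now construct the families.

### D.1 A System That Searches the Integers

Fix $k\ge1$. The state is
$$y=(t,a,z_1,\dots,z_k,\zeta_1,\dots,\zeta_k)\in\mathbb R^2\times\mathbb C^{2k}=\mathbb R^{4k+2}.$$
Write $\cos\theta_j$ and $\sin\theta_j$ for the real and imaginary parts of $z_j/\bar z_j$. These are rational functions of $y$, and so are
$$m_j=t\cos\theta_j,\qquad h_j=1+t^8m_j^2,\qquad K_j=t^5/h_j.$$
Consider the system
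$$
\begin{aligned}
t'&=1,& z_j'&=(1+i)\,t^{3j-1}z_j,\\
a'&=\frac{a}{1+t^2},\qquad& \zeta_j'&=i\,m_j'\,\zeta_j+K_j\,(1+i\,m_j-\zeta_j).
\end{aligned}\tag{D.1}
$$
Here $m_j'=\cos\theta_j-2t^{3j}\sin\theta_j$ is the derivative of $m_j$ determined by the equations for $t$ and $z_j$.

We write (D.1) as $y'=Y(y)$. Its components lie in $\mathbb Q[y,1/Q]$, where $Q$ is the integer polynomial
$$Q=a\,(1+t^2)\prod_{j}|z_j|^6h_j.$$
By a *solution* of (D.1) we mean a maximal solution in $\{Q\ne0\}$, parametrized by $t$. The equations are successively linear, and neither $a$ nor $z_j$ can reach zero. Every solution is therefore defined and analytic for all $t\in\mathbb R$.

**Lemma D.1.** *Every solution has the following properties. The constants may depend on the solution.*

*(a) $\zeta_j=e^{im_j}+O(|t|^{-3})$ as $|t|\to\infty$.*

*(b) $a=\alpha_\pm+O(1/|t|)$ as $t\to\pm\infty$, where $\alpha_\pm=a\,e^{\pm\pi/2-\arctan t}$ is constant along the solution.*

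*(c) $\log(1+|y|)+\bigl|\log|Q(y)|\bigr|=O(|t|^{3k})$ as $|t|\to\infty$.*

*(d) For each $\xi\in\mathbb R^k$ there are times $t\to+\infty$ along which $m=(m_1,\dots,m_k)$ satisfies $m=\xi+O(t^{-2})$.*

*Proof.* (a) Put $\omega=\zeta_je^{-im_j}-1$. Then
$$\omega'=-K_j\omega+K_j\bigl((1+im_j)e^{-im_j}-1\bigr).$$
The last term has modulus at most $|K_j|m_j^2/2\le|t|^{-3}$.

We have $\theta_j'=2t^{3j-1}$. For large $T$, the angle $\theta_j$ thus makes many turns on $[T,T+1]$, at a speed that varies by a bounded factor. The subset on which $|\cos\theta_j|\le T^{-5}$ has measure at least $cT^{-5}$, and on it $K_j\ge T^5/3$. Since $K_j\ge0$ for $t>0$, we obtain
$$|\omega(T+1)|\le e^{-c/3}|\omega(T)|+T^{-3}.$$
This proves the estimate as $t\to+\infty$. The function $K_j$ has the sign of $t$, so the same argument works in reversed time as $t\to-\infty$.

Parts (b) and (c) follow by integrating the equations for $a$ and $z_j$, and using (a) to bound $\zeta_j$.

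(d) Start from a large time $t_0$. The angle $\theta_j$ completes a turn within time $O(t_0^{1-3j})$. By the intermediate value theorem we can successively choose
$$t_j\in[t_{j-1},\,t_{j-1}+Ct_0^{1-3j}]\quad\text{with}\quad m_j(t_j)=\xi_j.$$
Then $t_k-t_j=O(t_0^{-3j-2})$ and $m_j'=O(t_0^{3j})$. Hence $m_j(t_k)=\xi_j+O(t_0^{-2})$. ∎

**Note.** The term containing $K_j$ corrects $\zeta_j$ whenever $m_j$ passes through zero. This is why (a) holds for every initial condition.

**Lemma D.2.** *The ring $\mathbb C[y,1/Q]$ with the derivation (D.1) is simple.*

*Proof.* We treat $z_j,\bar z_j,\zeta_j,\bar\zeta_j$ as separate variables.

*Step 1: adjoining $a,z_j,\bar z_j$.* The ring $\mathcal R_0=\mathbb C[t,(1+t^2)^{-1}]$ is simple. The logarithmic derivative of a rational function vanishes at infinity and has integer residues. It follows that the elements $(1+t^2)^{-1}$ and $(1\pm i)t^{3j-1}$ are independent. By Lemma B.2(a), the factorial ring
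$$\mathcal R_1=\mathcal R_0[a^{\pm1},z_j^{\pm1},\bar z_j^{\pm1}:1\le j\le k]$$
is simple. So is $\mathcal R_2=\mathcal R_1[1/(h_1\cdots h_k)]$.

The derivation multiplies each monomial of $\mathcal R_1$ by an element of $\mathcal R_0$. As Laurent polynomials in $z_j$, both $m_j$ and $m_j'$ have extreme degrees $\pm1$, and $h_j$ has extreme degrees $\pm2$.

It remains to check the hypotheses of Lemma B.2(b) over $\mathcal R_2$ for
$$f_j^\pm=-K_j\pm im_j',\qquad g_j^\pm=K_j(1\pm im_j).$$

*Step 2: a residue computation.* Let $\varpi$ be a prime factor of $h_j=1+t^{10}\cos^2\theta_j$ in $\mathcal R_1$. It has multiplicity one, since $10h_j-t\,\partial h_j/\partial t=10$. The coefficients of $h_j$ in $z_j/\bar z_j$ are coprime polynomials in $t$. Hence $\varpi$ divides no non-zero polynomial in $t$ and no other $h_l$.

We have
$$h_j'=10t^9\cos^2\theta_j-4t^{3j+9}\cos\theta_j\sin\theta_j.$$
In the residue field of $\varpi$,
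$$\cos^2\theta_j=-t^{-10},\qquad(\cos\theta_j\sin\theta_j)^2=-(1+t^{10})/t^{20}.$$
The last expression is not a square in $\mathbb C(t)$. So the class of $h_j'$ does not lie in $\mathbb C(t)$.

If $v\neq0$ has order $n$ at $\varpi$, then $v'/v-nh_j'/h_j$ is regular at $\varpi$. Comparing polar parts, we obtain for every constant $\kappa$:
$$v'/v+\kappa K_j\text{ is regular at }\varpi\quad\Longrightarrow\quad n=\kappa=0.\tag{D.2}$$

*Step 3: independence.* Suppose $0\ne v\in\mathcal R_2$ and $v'=\sum_j(\kappa_j^+f_j^++\kappa_j^-f_j^-)\,v$. By (D.2), we have $\kappa_j^++\kappa_j^-=0$ for all $j$, and $v\in\mathcal R_1$. Thus $v'=2i\sum_j\kappa_j^+m_j'\,v$. Comparing the highest degrees in $z_j$ gives $\kappa_j^+=0$.

*Step 4: the inhomogeneous equations.* Suppose $v\in\mathcal R_2$ satisfies $v'=f_j^\pm v+g_j^\pm$. Clearly $v\ne0$. If $v$ had a pole at a prime factor of some $h_l$, then $g_j^\pm/v$ would be regular there, contradicting (D.2). So $v\in\mathcal R_1$, and
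$$h_j\,(v'\mp im_j'v)=t^5\,(1\pm im_j-v).$$
Let $n_+$ and $n_-$ be the highest and lowest degrees of $v$ in $z_j$. The highest degree is $n_++3$ on the left, and at most $\max(1,n_+)$ on the right. Hence $n_+\le-2$. Symmetrically $n_-\ge2$, which is a contradiction. ∎

### D.2 From Returns to Uniqueness

Let $\Psi\in\mathbb Q[\lambda,y,1/Q]$, and put
$$\Phi=t^{4k}(\Psi-2).$$
On $\mathbb R^{4k+3}$ use coordinates $x=(x_0,x_1,\dots)$, and write $x=x_0\,(1,y)$ where $x_0\ne0$. In particular, $t=x_1/x_0$. The homogeneous polynomial $\hat Q(x)=x_0^{1+\deg Q}Q(y)$ is divisible by $x_0$.

On $\{\hat Q\neq0\}$ define the rational field
$$X(x)=\Phi'(y)\,x+x_0\,\bigl(0,Y(y)\bigr),$$
where $\Phi'$ is the derivative of $\Phi$ along (D.1). This field is homogeneous of degree one. Its orbits are the curves
$$\Gamma:\qquad x(t)=c\,e^{\Phi(y(t))}\bigl(1,y(t)\bigr),\qquad t\in\mathbb R,\tag{D.3}$$
where $c\ne0$ and $y$ is a solution of (D.1).

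Choose positive integers $C$ and $L$ so that $G=C\hat Q^{2L}X$ has components in $\mathbb Z[\lambda,x]$. Define
$$F_\lambda=-x_0x_1\hat Q^2\,G.\tag{D.4}$$
This is an integer family of homogeneous fields, and it vanishes on $\{\hat Q=0\}$.

Along each curve (D.3), the field $F_\lambda$ satisfies $\dot t=-Cx_0^2\hat Q^{2L+2}\,t$. Every non-constant solution of $F_\lambda$ therefore converges to the equilibrium at $t=0$ on its curve. Its trajectory is an arc of $\Gamma$, and we say that it *lies over* $y$. An analytic function vanishes on this arc if and only if it vanishes on all of $\Gamma$.

**Proposition D.3.** *Fix $\lambda$, and let $\gamma$ be a non-constant trajectory of $F_\lambda$ lying over $y$.*

*(a) If $\Psi(y(t))\ge3$ for all large $|t|$, then $\gamma$ is not a set of uniqueness.*

*(b) If $\Psi(y(t))\le1$ at arbitrarily large times, then $\gamma$ is a set of uniqueness.*

*(c) If $\Psi(y(t))\ge3$ at arbitrarily large times, then no non-zero polynomial vanishes on $\gamma$.*

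*Proof.* (a) We have $|x_0(t)|\ge|c|e^{t^{4k}}$ for large $|t|$, so the map (D.3) is proper. It is an injective immersion, because $t=x_1/x_0$. Thus $\Gamma$ is a closed analytic submanifold, and (A3) applies.

(b) Let $I$ be the ideal of global analytic functions vanishing on $\Gamma$, and suppose $I\ne0$. Call a homogeneous polynomial $H$ of degree $n$, possibly zero, *initial* if some $g\in I$ satisfies $g=H+O(|x|^{n+1})$ at the origin. Put
$$\mathfrak a=\{Q^{-s}H(1,y): H\text{ initial},\ s\ge0\}\subset\mathbb C[y,1/Q].$$
Initial forms are closed under multiplication by homogeneous polynomials and under addition in equal degrees. Degrees can be equalized using powers of $x_0$. Hence $\mathfrak a$ is a non-zero ideal.

The field $G$ is homogeneous and tangent to $\Gamma$. So $L_GH$ is initial whenever $H$ is. Writing $H=x_0^n\,v(y)$, we have
$$(L_GH)(1,y)=CQ^{2L}\,(v'+n\Phi'v).$$
It follows that $\mathfrak a$ is stable under the derivation. By Lemma D.2, $1\in\mathfrak a$.

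There is thus a function $g\in I$ with $g=H+O(|x|^{n+1})$ and $H(1,y)=Q(y)^s$, for some $n$ and $s$. Consider large times at which $\Psi\le1$. At these times $|x_0|\le|c|e^{-t^{4k}}$, so $x(t)\to0$ by Lemma D.1(c). Dividing the identity $g(x(t))=0$ by $x_0^n$ gives
$$|Q(y)|^s\le C'\,e^{-t^{4k}}(1+|y|)^{n+1}.$$
This contradicts Lemma D.1(c).

(c) Suppose $v'=\kappa\Phi'v$, with $0\neq v\in\mathbb C[y,1/Q]$ and $\kappa\in\mathbb Z$. Then $v$ generates a stable ideal, so it is a unit. Applying Lemma D.1(c) to $v$ and $1/v$ gives
$$\kappa\,\Phi(y(t))=\log|v(y(t))|+\text{const}=O(|t|^{3k}).$$
Since $\Phi\ge t^{4k}$ at arbitrarily large times, $\kappa=0$.

By Lemma B.2(a), the ring $\mathbb C[y,1/Q][x_0^{\pm1}]$ with $x_0'=\Phi'x_0$ is simple. The elements vanishing on $\Gamma$ form a proper stable ideal, which must be zero. ∎

### D.3 Encoding a Diophantine Equation

Let $P$ be a homogeneous integer polynomial of degree $D\ge3$ in $k$ variables. Call $\nu\in\mathbb Z^k$ a *root* if $\nu_1=1$ and $P(\nu)=0$. Define
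$$\Psi_P=t^2\sum_{j}(\operatorname{Im}\zeta_j)^2+\frac{|m|^{2D}}{1+t^2}+(m_1-3)^2+P(m)^2.$$

**Lemma D.4.** *The following hold along every solution of (D.1).*

*(a) If $|t|$ is large and $\Psi_P\le3$, then $m=\pi\nu+O(1/|t|)$ for a root $\nu$ with $|\nu|=O(|t|^{1/D})$.*

*(b) For each root $\nu$ there are times $t\to+\infty$ along which $m=\pi\nu+O(t^{-2})$ and $\Psi_P\to(\pi-3)^2$.*

*(c) $\Psi_P\ge3$ at arbitrarily large times.*

*Proof.* (a) The first term and Lemma D.1(a) give $\sin m_j=O(1/|t|)$. Thus $m=\pi\nu+O(1/|t|)$ for some $\nu\in\mathbb Z^k$. The second term bounds $\nu$, and the third forces $\nu_1=1$. Finally,
$$P(m)=\pi^DP(\nu)+O(|t|^{-1/D}).$$
Since $|P(m)|\le\sqrt3$, the integer $P(\nu)$ is zero.

For (b) and (c), apply Lemma D.1(a,d) with $\xi=\pi\nu$ and $\xi=0$, respectively. ∎

### D.4 Encoding a Suslin Set

Let $S\subset\mathbb R^\ell$ be given by a computable sequence $(U_i,\sigma_i)$. Each rational number in $(0,1)$ has a unique continued fraction of even length.

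Consider triples $(p,q,r)\in\mathbb Z\times\mathbb Z\times\mathbb Z^\ell$ with $0<p<q$ coprime, and write $p/q=[0;b_1,\dots,b_{2n}]$. Let $E$ consist of those triples for which no $i\le n$ satisfies both
$$r/q+[-1/q,1/q]^\ell\subset U_i\qquad\text{and}\qquad\sigma_i\text{ is a prefix of }(b_2,b_4,\dots,b_{2n}).\tag{D.5}$$

The set $E$ is decidable. Homogenizing the polynomial of Theorem B.1 gives a form $P$ of degree $D\ge3$ in $k=\ell+14$ variables such that
$$(p,q,r)\in E\iff(1,p,q,r,w)\text{ is a root for some }w\in\mathbb Z^{11}.$$
Set
$$\Psi=\Psi_P+4\bigl(t^2(m_3a-m_2)^4-1\bigr)^2+\frac1{3\ell}\sum_{i=1}^\ell(\lambda_im_3-m_{3+i})^2.\tag{D.6}$$

**Lemma D.5.** *Suppose a solution has $\Psi\le3$ along a sequence $t\to+\infty$ or $t\to-\infty$. Let $\alpha$ be the corresponding limit of $a$. Then $\alpha\in(0,1)$ is irrational, and its partial quotients of even index form a witness for $\lambda$. Moreover, $|q\alpha-p|=O(q^{-3/2})$ for infinitely many fractions $p/q$.*

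*Proof.* Lemma D.4(a) gives roots $(1,p,q,r,w)$ along the sequence, with $q=O(|t|^{1/D})$. By Lemma D.1(b) and $D\ge3$,
$$m_3a-m_2=\pi(q\alpha-p)+O(|t|^{-2/3}).$$
The second term of (D.6) confines $t^2(m_3a-m_2)^4$ to $[1-\sqrt3/2,\,1+\sqrt3/2]$. Hence
$$|q\alpha-p|\asymp|t|^{-1/2}.$$
These numbers are non-zero and tend to zero. So $\alpha$ is irrational, $q\to\infty$ and $p/q\to\alpha$. In particular $\alpha\in(0,1)$. The bound $O(q^{-3/2})$ follows from $q=O(|t|^{1/D})$.

The last term of (D.6) shows that $q\lambda-r$ is bounded. The cubes in (D.5) therefore shrink to $\lambda$. Since $\alpha$ is irrational, the expansions of $p/q$ have lengths tending to infinity and converge termwise to that of $\alpha$.

Suppose that $\lambda\in U_i$ and that $\sigma_i$ is a prefix of the sequence of even-indexed partial quotients of $\alpha$. Then (D.5) eventually holds with $i\le n$. This contradicts $(p,q,r)\in E$. ∎

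**Lemma D.6.** *If $\lambda\in S$, then some solution has $\Psi\le1$ at arbitrarily large times.*

*Proof.* Let $\beta$ be a witness. Fix solutions of the equations for $z_j$ and $\zeta_j$, which do not involve $a$. We take $a(t)=\alpha e^{\arctan t-\pi/2}$, where
$$\alpha=[0;b_1,\beta_1,b_3,\beta_2,b_5,\dots],\qquad b_1=1.$$
The remaining entries $b_{2n+1}$ are chosen inductively.

Suppose the first $2n$ entries are fixed, and let $p/q$ be their value. Choose $r\in\mathbb Z^\ell$ with $|q\lambda_i-r_i|\le1/2$ for all $i$. The cube in (D.5) contains $\lambda$, so $(p,q,r)\in E$. Fix a root $\nu=(1,p,q,r,w)$.

Let $t\to+\infty$ along the times given by Lemma D.4(b), and put $b=\lfloor\pi\sqrt t/q\rfloor$. Every irrational $\alpha$ whose expansion begins with the given $2n$ entries followed by $b$ satisfies
$$qb<\frac1{|q\alpha-p|}<q(b+2).$$
Also $m_3a-m_2=\pi(q\alpha-p)+O(1/t)$. Hence $t^2(m_3a-m_2)^4\to1$, uniformly over these $\alpha$. With the same uniformity,
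$$\limsup\Psi\le(\pi-3)^2+\frac{\pi^2}{12}<1.$$

Choose one such time $t_n>n$, large enough that $b\ge1$ and $\Psi\le1$ for all these $\alpha$. Set $b_{2n+1}=b$. Later choices preserve the inequality at $t_n$, so the resulting $\alpha$ works for every $n$. ∎

*Proof of Theorem 4.1.* Let $S$ be effectively Suslin, and define $F_\lambda$ by (D.4) and (D.6). Its dimension is $4k+3=4\ell+59$.

If $\lambda\in S$, then Lemma D.6 and Proposition D.3(b) give a trajectory that is a set of uniqueness. If $\lambda\notin S$, then Lemma D.5 shows that every solution has $\Psi>3$ for all large $|t|$. By Proposition D.3(a), no non-constant trajectory is a set of uniqueness. Neither is an equilibrium. The diagram is therefore $S$.

Property (1) was proved in Section D.2. Property (2) follows from Proposition D.3(c), Lemma D.4(c) and the inequality $\Psi\ge\Psi_P$.

For (3), consider a revealing point. By Proposition D.3(a) and Lemma D.5, one of its two constants $\alpha_\pm$ satisfies $|q\alpha-p|=O(q^{-3/2})$ infinitely often. Such numbers form a null set, by the Borel–Cantelli lemma. The functions $\alpha_\pm$ are submersions on $\{\hat Q\ne0\}$, so their preimages of this set are null.

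Finally, every Suslin subset of $\mathbb R^\ell$ is a slice of an effectively Suslin subset of $\mathbb R^{\ell+1}$. Realize the latter by an integer family and fix the last parameter. ∎

*Proof of Corollary 4.3.* By a theorem of Kleene [14, §4D], there is a computable tree of finite words that has an infinite branch but no hyperarithmetical one. Let $\sigma_i$ enumerate the words outside this tree, and take $U_i=(-1,1)$. The witnesses for $\lambda=0$ are then the infinite branches, so $F_0$ is discoverable.

From a revealing point one can compute both numbers $\alpha_\pm$. By Proposition D.3(a) and Lemma D.5, one of them is irrational and its continued fraction yields a branch. The point therefore cannot be hyperarithmetical. ∎

## E On Typical Trajectories

*Proof of Theorem 5.1.* By Theorem B.1 there are integer forms $P_n$, depending polynomially on $n$, such that $P_n$ has a root exactly when the $n$-th machine halts. Their degree $D\ge3$ and their number of variables are fixed. Define $F_n$ by (D.4), with $\Psi=\Psi_{P_n}$ and with $n$ as the parameter.

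If $P_n$ has a root, then by Lemma D.4(b) every solution of (D.1) has $\Psi\le1$ at arbitrarily large times. By Proposition D.3(b), every non-constant trajectory of $F_n$ is a set of uniqueness.

If $P_n$ has no root, then by Lemma D.4(a) every solution has $\Psi>3$ for all large $|t|$. By Proposition D.3(a), no trajectory of $F_n$ is a set of uniqueness. ∎
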